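\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\zR}{\mathbb R}
\newcommand{\zE}{\mathbb E}
\newcommand{\ve}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Maxima of a random polynomial on a convex body]{Normal cones and the number of maxima of a\\ random polynomial on a convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Homogeneous Polynomial, Relative Maxima, Convex Body, Normal Cone}
\subjclass[2020]{46G25, 52A20, 60G15, 60B20}

\begin{abstract}
Let $P$ be a random $k$-homogeneous polynomial in $n$ variables, Gaussian for the Bombieri norm, with $k\geq2$ fixed. We show that on every compact convex set the expected number of non-zero relative maxima of $P$ is at most $k^{n/2}n^{O(\log n)}$. With probability tending to one, none of them is interior to a face of dimension greater than $(1+o(1))\sqrt{2n\log_3k}$. The base $\sqrt k$ and the constant $\sqrt{2\log_3k}$ are both optimal. For $k\geq3$ we also prove that on every polytope with at most $\exp(e^{n/10})$ vertices and within distance $o(1/n)$ of the Euclidean unit ball, the number of vertices which are relative maxima is asymptotic in probability to $k^{(n-1)/2}$.
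\end{abstract}

\maketitle

\section*{Introduction}

Carando and Zalduendo \cite{CZ} asked where a typical homogeneous polynomial attains its norm. This question and its analogue for relative maxima have been studied one body at a time, mostly with regard to vertices. There are results for the ball of $\ell_1^n$ (\cite{PGV}, \cite{PZ1}), for a vertex of given sharpness \cite{PZ2} and for the cube \cite{PZ3}. Pinasco, Smucler and Zalduendo \cite{PSZ} proved that in degree $k>4$ some vertex of the centered regular simplex is a relative maximum, with probability tending to one.

For quadratic forms with independent coefficients something is also known about the other faces. On $\ell_1^n$ the norm is usually attained on a face of low dimension \cite{PGV}. On the simplex, with uniform coefficients, Kingman \cite{K} showed that with probability tending to one no relative maximum has more than about $2.49\sqrt n$ non-zero coordinates, and Pittel \cite{Pi} lowered the constant to $2.14$. Chen and Pittel \cite{CP} studied the sparsity of the global optimum (see also \cite{Ch}) and asked for results on more general polyhedra.

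Here we ask how many relative maxima there can be on an \emph{arbitrary} compact convex set $K\subset\zR^n$, and on which faces. As in \cite{PZ1} and \cite{PSZ}, the degree $k\geq2$ is fixed and $P$ follows the Gaussian measure of the Bombieri norm. Let $N_d$ be the number of non-zero relative maxima in the relative interiors of $d$-dimensional faces. There is no deterministic bound in terms of $n$ and $k$: the polynomial $|x|^2$ has a maximum at each vertex of any polytope inscribed in the unit sphere. We prove nevertheless that for every $K$ and every $0<\ve<1$
$$
\zE N_d\leq k^{n/2}\,3^{-(1-\ve)d^2/4}\,n^{C\log n},
$$
where $C$ depends only on $k$ and $\ve$ (Theorem \ref{upper}). Thus faces of dimension above $(1+o(1))\sqrt{2n\log_3k}$ are unlikely to contain a maximum in their relative interior. The bound is sharp on the exponential scale. There are centrally symmetric polytopes on which, with probability tending to one,
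$$
N_d=k^{n/2}\,3^{-d^2/4}\,e^{o(n)}\quad\text{for all }d\leq(1-\ve)\sqrt{2n\log_3k}
$$
(Theorem \ref{sharp}).

For vertices and $k\geq3$ no special construction is needed. Let $B$ be the Euclidean unit ball, and take any polytope between $B$ and $(1+\eta)B$ with at most $\exp(e^{n/10})$ vertices. With probability tending to one, $N_0=k^{n/2-o(n)}$ if $\eta=o(n^{-1/k})$, and $N_0=(1+o(1))k^{(n-1)/2}$ if $\eta=o(1/n)$ (Theorem \ref{round}). No symmetry is assumed, and the combinatorial type does not affect the answer. The number $k^{(n-1)/2}$ is also the expected number of real projective zeros of $n-1$ independent copies of $P$ \cite{SS}. The sphere itself carries exponentially fewer maxima, namely $(k-1)^{n/2}e^{-(k-2)n/k+o(n)}$ on average \cite{ABC}.

Counting maxima by the Kac--Rice formula and random matrices is a known method, used on $\zR^n$ in \cite{DMa} and on the sphere in \cite{ABC}. Second moments on the sphere were computed by Subag \cite{Su}. The difficulty in our setting is that the faces may be extremely numerous and extremely close to each other, so that neither a union bound nor the approximate independence used in \cite{PSZ} is available. What takes their place is the fact that normal cones do not overlap. For the upper bound we use it through a scale-invariant version of the change of variables behind Steiner's formula \cite{Sc}. For the lower bound it controls all the vertices at a given distance from a maximum, however many they are.

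Section 1 describes the distribution of the first two derivatives of $P$. In Section 2 we count maxima on polytopes, and in Section 3 we pass to all convex sets. Section 4 deals with the vertices of nearly round polytopes, and Section 5 contains the examples with maxima on large faces.

\section{Random polynomials and their derivatives}

Throughout, $k\geq2$ is fixed and $n\geq2$. The letters $C,c$ denote positive constants depending only on $k$, which may change from line to line. ``With high probability'' means with probability tending to one as $n\to\infty$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the order of symmetric matrices. Standard Gaussian tail estimates and net arguments \cite{V} are used freely.

Let $W$ be the standard Gaussian measure for the Bombieri norm on the space $\mathcal P^k(\zR^n)$ of $k$-homogeneous polynomials. Under $W$ the coefficients of $P(x)=\sum a_\alpha x^\alpha$ are independent and $N(0,k!/\alpha!)$, so $\zE P(x)P(y)=\ip xy^k$. The measure is rotation-invariant, and the restriction of $P$ to a subspace has a law of the same kind.

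For a unit vector $u$ put $g_u=\nabla P(u)/\sqrt k$. If $q=\ip u{u'}$, differentiation of the covariance gives
\begin{equation}\label{cov}
\zE\ip{g_u}b\ip{g_{u'}}{b'}=q^{k-1}\ip b{b'}+(k-1)q^{k-2}\ip b{u'}\ip{b'}u .
\end{equation}
In particular $g_u$ has covariance $I+(k-1)uu^T$. Let $f_u$ be its density and let $\varphi$ be the density of $N(0,kI)$. Then
\begin{equation}\label{dens}
f_u(g)=k^{(n-1)/2}\varphi(g)\exp\Big(-\frac{k-1}{2k}\big(|g|^2-\ip gu^2\big)\Big)\leq k^{(n-1)/2}\varphi(g).
\end{equation}

By $G_d$ we denote a GOE matrix of order $d$. It is symmetric, with independent entries which are $N(0,1)$ above the diagonal and $N(0,2)$ on it. Let $A_u$ be the restriction to $u^\perp$ of the quadratic form $\nabla^2P(u)/\sqrt{k(k-1)}$. Taking $u$ to be a coordinate vector, one reads from the coefficients that $A_u$ is a GOE matrix independent of $g_u$. Euler's identity $\nabla^2P(u)u=(k-1)\nabla P(u)$ determines the rest of the Hessian. It shows that if $y=\alpha u+y'$ with $y'\perp u$, and $\ip{g_u}y=0$, then
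\begin{equation}\label{hess}
k^{-1/2}\,\nabla^2P(u)[y,y]=\sqrt{k-1}\,A_u[y',y']-(k-1)\alpha^2\ip{g_u}u .
\end{equation}

Set $p_d=\Pr(G_d\preceq0)$, with $p_0=p_{-1}=1$. We shall use the known asymptotics
\begin{equation}\label{pd}
p_d=3^{-d^2/4+o(d^2)}\qquad(d\to\infty).
\end{equation}
The constant was computed by Dean and Majumdar \cite{DM}. Rigorous asymptotics for eigenvalues confined to an interval are in \cite{BG}.

Let $\cG$ be the event $\sup_{|x|=1}|P(x)|\leq C_0\sqrt n$. By polarization, on $\cG$ the derivatives of $P$ of every order have norm at most $C\sqrt n$ on $2B$. If $C_0=C_0(k)$ is large, $\cG$ holds with high probability. This remains true conditionally on $g_u=g$, uniformly in $u$ and in $|g|\leq\sqrt{2kn}$. Indeed, the conditioning amounts to adding to $P$ a polynomial of Bombieri norm at most $|g-g_u|$, and that norm dominates the supremum on the sphere.

From now on a \emph{maximum} is a relative maximum of $P$ on $K$ other than the origin.

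\begin{lemma}\label{strict}
For a compact convex set $K$, almost surely all maxima are strict.
\end{lemma}

\begin{proof}
Let $D$ be a closed ball with rational center and radius which meets $K$ and misses $0$. The function $P\mapsto\max_{K\cap D}P$ is convex, hence differentiable almost everywhere. Evaluation at any maximizer is a subgradient, and distinct points of $D$ give distinct evaluations. So the maximizer is almost surely unique for all such $D$. Every maximum is interior to some $D$ for which it is the maximizer.
\end{proof}

\section{Polytopes and normal cones}

Let $K\subset\zR^n$ be a polytope, of any dimension and in any position. For a face $F$ let $L$ be the linear subspace parallel to $F$. The normal cone $\cN_F\subset L^\perp$ consists of those $g$ for which $\ip g\cdot$ is maximized over $K$ at all points of $F$. A vertex $v\neq0$ is a maximum if $\nabla P(v)$ is interior to $\cN_v$, and only if it belongs to $\cN_v$. The cones of the vertices tile $\zR^n$, so \eqref{dens} gives
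\begin{equation}\label{vertices}
\zE N_0=\sum_{v\ne0}\int_{\cN_v}f_{v/|v|}(g)\,dg\leq k^{(n-1)/2}.
\end{equation}

We need a substitute for this tiling when the faces have positive dimension. For $x\in F\setminus\{0\}$ and $g\in\cN_F$ write $u=x/|x|$ and $t=\ip gu$. Let $\alpha$ and $\beta$ be the lengths of the projections of $u$ on $L$ and on $L^\perp$. If the affine hull of $F$ contains $0$, then $\beta=t=0$. Otherwise $\beta>0$, and we choose an orthonormal basis $e_1,\dots,e_j$ of $L$ and a unit vector $\nu\in L^\perp$ with $u=\alpha e_1+\beta\nu$. Setting $u^*=\beta e_1-\alpha\nu$, we have
$$
e_1=\alpha u+\beta u^*,\qquad \nu=\beta u-\alpha u^* .
$$

\begin{lemma}\label{steiner}
For every polytope and every $1\leq j\leq n$,
$$
\sum_{\dim F=j}\int_F\int_{\cN_F}\frac{\beta^2+\alpha^2|t|}{|x|^j}\,\varphi(g)\,dg\,dx\leq(Cn)^{(j+1)/2}.
$$
\end{lemma}

\begin{proof}
Faces whose affine hull contains $0$ contribute nothing. On the others $t\neq0$ almost everywhere, and we may take $x$ in the relative interior. Define
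$$
T(x,g)=g+\rho(t)u,\qquad\rho(t)=\frac1{\sqrt n+1+|t|}.
$$
We claim that, on all the faces together, $T$ is injective on $\{t>0\}$ and on $\{t<0\}$.

Suppose $g_1+\rho_1u_1=g_2+\rho_2u_2$, where $x_i=r_iu_i$, $\rho_i=\rho(t_i)$, and $t_1,t_2$ have the same sign. Say $|t_1|\geq|t_2|$. Then $\delta=\rho_2-\rho_1$ lies in $[0,|t_1|-|t_2|]$. Put $\omega=1-\ip{u_1}{u_2}$. The inequalities $\ip{g_1}{x_2}\leq\ip{g_1}{x_1}$ and $\ip{g_2}{x_1}\leq\ip{g_2}{x_2}$ read
\begin{equation}\label{two}
r_2(t_2+\delta+\rho_1\omega)\leq r_1t_1,\qquad r_1(t_1-\delta+\rho_2\omega)\leq r_2t_2 .
\end{equation}
If $\omega>0$, then $r_2(t_2+\delta)<r_1t_1$ and $r_1(t_1-\delta)<r_2t_2$. We multiply these, using
$$
(t_2+\delta)(t_1-\delta)-t_1t_2=\delta(t_1-t_2-\delta).
$$
When the $t_i$ are positive all four sides are positive, and we get $\delta(t_1-t_2-\delta)<0$. When they are negative all four sides are negative, and we get $\delta(t_1-t_2-\delta)>0$. Each conclusion contradicts $0\leq\delta\leq|t_1|-|t_2|$. Hence $u_1=u_2$. Since $t+\rho(t)$ is strictly increasing, $t_1=t_2$ and $g_1=g_2$. Now \eqref{two} gives $r_1=r_2$, and the claim is proved.

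Next we find the Jacobian of $T$. Note that $\ip gx$ is constant on $F$. The derivatives of $T$ when $x$ moves along $e_1$, and when $g$ moves along $\nu$, are respectively
$$
\frac{\rho\beta\,u^*-\rho't\alpha\,u}{|x|}\qquad\text{and}\qquad(1+\rho')\beta\,u-\alpha\,u^* .
$$
Moving $x$ along $e_i$, $i\geq2$, gives $\rho e_i/|x|$, and in the remaining directions of $g$ the derivative is the identity. Since $-\rho't=\rho^2|t|$ and $1+\rho'\geq\rho$, the Jacobian is
$$
\frac{\rho^{j-1}}{|x|^j}\Big(\rho(1+\rho')\beta^2-\rho't\alpha^2\Big)\geq\rho^{j+1}\,\frac{\beta^2+\alpha^2|t|}{|x|^j}.
$$
If $a=T(x,g)$, then $|a-g|\leq n^{-1/2}$. Thus $1/\rho\leq\sqrt n+2+|a|$ and $\varphi(g)\leq e^{|a|/\sqrt n}\varphi(a)$. Changing variables, the sum in the statement is at most
$$
2\int_{\zR^n}(\sqrt n+2+|a|)^{j+1}e^{|a|/\sqrt n}\varphi(a)\,da\leq(Cn)^{(j+1)/2}.
$$
The last step uses the Cauchy--Schwarz inequality and the bound $C\sqrt{n+p}$ for the $L^p(\varphi)$ norm of $|a|$.
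\end{proof}

In order to pass to general convex sets we count maxima subject to one further condition. Fix $\delta>0$ and a Borel map $x\mapsto E(x)$ into the $d$-dimensional subspaces of $\zR^n$. Call $x$ \emph{marked} if $A_u\preceq\delta I$ on $E(x)\cap u^\perp$. For a given $x$ this has probability at most $\pi_\delta=\Pr(G_{d-1}\preceq\delta I)$, where $\pi_\delta=1$ if $d\leq1$.

\begin{proposition}\label{poly}
For every polytope and $0\leq j\leq n$, the expected number of marked maxima in the relative interiors of $j$-dimensional faces is at most
$$
k^{(n-1)/2}(Cn)^{2j}\min(\pi_\delta,p_{j-1})^{1-1/n}.
$$
\end{proposition}

\begin{proof}
For $j=0$ use \eqref{vertices} and the independence of $A_u$ and $g_u$. Let $j\geq1$. At a maximum $x$ interior to $F$ we have $g_u\in\cN_F$, and $A_u\preceq0$ on $L\cap u^\perp$. Let $\mathcal M_x$ be the event that this last condition holds and $x$ is marked. It depends only on $A_u$ and has probability at most $\min(\pi_\delta,p_{j-1})$.

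The projection of $\nabla P$ on $L$ is a smooth non-degenerate Gaussian field on $F\setminus\{0\}$. We apply the Kac--Rice formula \cite[Theorems 6.2 and 6.4]{AW} to its zeros. (Both sides of that formula are measures in $(x,P)$, so Borel weights are allowed.) Since $\nabla P(x)=\sqrt k\,|x|^{k-1}g_u$ and $\nabla^2P(x)=|x|^{k-2}\nabla^2P(u)$, the face $F$ contributes at most
$$
\int_F\int_{\cN_F}\zE\big[\,|\det H|\,\mathbf 1_{\mathcal M_x}\,\big|\,g_u=g\big]\,\frac{f_u(g)}{|x|^j}\,dg\,dx,
$$
where $H$ is the restriction of $k^{-1/2}\nabla^2P(u)$ to $L$.

If $\beta=0$, then $\det H=0$ by \eqref{hess}. Otherwise let $G_j$ be the matrix of $A_u$ in the orthonormal system $u^*,e_2,\dots,e_j$, and let $G_{j-1}$ be the submatrix obtained by omitting $u^*$. By \eqref{hess},
$$
\det H=(k-1)^{j/2}\Big(\beta^2\det G_j-\sqrt{k-1}\,\alpha^2t\det G_{j-1}\Big).
$$
Both determinants are bounded by $(1+\|G_j\|_F)^j$, whose $L^n$ norm is at most $(Cn)^j$. By H\"older's inequality the conditional expectation is at most
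$$
(Cn)^j(\beta^2+\alpha^2|t|)\min(\pi_\delta,p_{j-1})^{1-1/n}.
$$
Now sum over $F$, using \eqref{dens} and Lemma \ref{steiner}.
\end{proof}

\section{Maxima on an arbitrary convex body}

Each point $x$ of a compact convex set $K$ is in the relative interior of exactly one face. The dimension of that face is the largest dimension of a disc centered at $x$ and contained in $K$. Write $N_{\geq d}=\sum_{j\geq d}N_j$.

\begin{theorem}\label{upper}
For $k\geq2$ and $0<\ve<1$ there is a constant $C_\ve$, depending only on $k$ and $\ve$, such that for all $n\geq2$, all compact convex $K\subset\zR^n$ and all $0\leq d\leq n$,
$$
\zE N_{\geq d}\leq k^{n/2}\,3^{-(1-\ve)d^2/4}\,n^{C_\ve\log n}.
$$
In particular the expected number of maxima is at most $k^{n/2}n^{C\log n}$. Moreover, the probability that some maximum is interior to a face of dimension at least $(1+\ve)\sqrt{2n\log_3k}$ tends to zero exponentially in $n$, uniformly in $K$.
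\end{theorem}

\begin{proof}
Fix $r,\delta>0$. Let $\mathcal C_r$ be the set of pairs $(x,E)$, with $E$ a $d$-dimensional subspace, such that $x+r(B\cap E)\subset K$. It is compact, and we may assume it is not empty. Let $M_r$ be the number of maxima $x$ which occur in such a pair. Then $M_r$ increases to $N_{\geq d}$ as $r\downarrow0$.

Let $K_i$ be the convex hull of the first $i$ terms of a dense sequence in $K$. Choose also a dense sequence $(y_l,E_l)$ in $\mathcal C_r$. Put $E^i(x)=E_l$, where $l$ is the first index in $\{1,\dots,i\}$ which minimizes $|x-y_l|$. We mark points of $K_i$ by means of $E^i$ and $\delta$.

Let $x$ be counted by $M_r$. By Lemma \ref{strict} we may suppose that it is the only maximizer of $P$ on $K\cap D$, for a small closed ball $D$ centered at $x$. Maximizers $x_i$ of $P$ on $K_i\cap D$ then converge to $x$, so for large $i$ they are maxima on $K_i$. The points $y_l$ selected by $x_i$ also converge to $x$. Hence every limit point $E$ of $E^i(x_i)$ satisfies $(x,E)\in\mathcal C_r$, and so $\nabla^2P(x)\preceq0$ on $E$. It follows that $x_i$ is marked for large $i$.

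Thus $M_r$ is at most the lower limit of the number of marked maxima on $K_i$. Apply Fatou's lemma and Proposition \ref{poly}, and let $\delta$ and $r$ tend to zero:
$$
\zE N_{\geq d}\leq k^{(n-1)/2}\sum_{j=0}^n(Cn)^{2j}\,p_{\max(j,d)-1}^{1-1/n}.
$$
By \eqref{pd}, $p_{i-1}^{1-1/n}\leq C_\ve3^{-(1-\ve/2)i^2/4}$ for all $i\leq n$. The last sum is therefore at most
$$
C_\ve\,3^{-(1-\ve)d^2/4}\sum_{j=0}^n(Cn)^{2j}3^{-\ve j^2/8},
$$
and each term of the new sum is $\exp(O(\ve^{-1}\log^2n))$. This proves the bound. The last assertion follows from Markov's inequality, applying the bound with $\ve/2$ in place of $\ve$.
\end{proof}

We note two consequences. First, apply the theorem to $P$ and $-P$ on the unit ball of any norm on $\zR^n$. By the theorems of Minkowski and Carath\'eodory, with high probability every relative maximum of $|P|$ is a convex combination of at most $(1+o(1))\sqrt{2n\log_3k}$ extreme points. This includes every point at which $P$ attains its norm.

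Second, a polytope with $m$ vertices has at most $m^{d+1}$ faces of dimension $d$. Applying the theorem to each of them inside its linear span gives $\zE N_d\leq m^{d+1}3^{-d^2/4+o(d^2)}$. On the simplex, then, with high probability all maxima lie on faces of dimension $O(\log n)$.

\section{Attaining maxima on vertices as $n$ grows}

In this section $k\geq3$. We show that \eqref{vertices} gives the true number of vertex maxima of a round polytope. The proof is a second moment computation, with one lemma for distant vertices and one for close vertices.

Let $u,u'$ be unit vectors with $q=\ip u{u'}\in(-1,1)$. A binary form of degree $k\geq3$ can be given arbitrary gradients at two independent vectors. Together with \eqref{cov}, this shows that the covariance $\Sigma$ of $(g_u,g_{u'})$ is invertible, with $\|\Sigma^{-1}\|$ bounded as long as $|q|$ stays away from $1$. Let $\Sigma_0$ be its block diagonal part. Then
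$$
\det\Sigma/\det\Sigma_0=\Delta(q)(1-q^{2k-2})^{n-2},
$$
where $\Delta$ is positive, continuous and independent of $n$, and $\Delta(0)=1$. Let $R(g,g')$ be the joint density of $(g_u,g_{u'})$ divided by $f_u(g)f_{u'}(g')$.

\begin{lemma}\label{far}
\begin{enumerate}
\item Let $b=g-\frac{k-1}k\ip guu$ and $b'=g'-\frac{k-1}k\ip{g'}{u'}u'$, and let $\Gamma$ be the right side of \eqref{cov}. Then
$$
R(g,g')\leq\Delta(q)^{-1/2}(1-q^{2k-2})^{-n/2}e^{\Gamma}.
$$
\item There is a continuous function $\kappa(q)$, independent of $n$ and positive for $q\neq0$, such that
$$
R(\sqrt{kn}\,u,\sqrt{kn}\,u')\leq\Delta(q)^{-1/2}(1-q^2)^{-n/2}e^{-n\kappa(q)}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
With $\xi=(g,g')$ we have
$$
R=(\det\Sigma/\det\Sigma_0)^{-1/2}\exp\big(\tfrac12\xi^T\Sigma_0^{-1}\xi-\tfrac12\xi^T\Sigma^{-1}\xi\big).
$$
For every $w$, $\xi^T\Sigma^{-1}\xi\geq2\ip\xi w-w^T\Sigma w$. The choice $w=\Sigma_0^{-1}\xi=(b,b')$ gives (1).

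For (2), let $p(\vartheta)$ be the restriction of $P$ to the great circle through $u$ and $u'$, with these points at $\vartheta=\pm\vartheta_0$. Its covariance function is $\cos^k$. Put
$$
X=\frac{p(\vartheta_0)+p(-\vartheta_0)}{\sqrt2},\qquad Y=\frac{p'(\vartheta_0)-p'(-\vartheta_0)}{\sqrt2}.
$$
Differentiating $\cos^k$, we find that the variance of $X$ given $Y$ is $1+\psi$, where
$$
\psi=q^k-\frac{kq^{2k-2}(1-q^2)}{1-q^k+(k-1)q^{k-2}(1-q^2)}\leq q^k .
$$
Now $X$ and $Y$ are linear functions of $(g_u,g_{u'})$, and at the given $\xi$ their values are $\sqrt{2n}$ and $0$. Hence $\xi^T\Sigma^{-1}\xi\geq2n/(1+\psi)$, while $\xi^T\Sigma_0^{-1}\xi=2n$. So the exponent in $R$ is at most $n\psi/(1+\psi)$.

Let $y=q^2+q^4+\dots+q^{2k-4}$, so that $1-q^{2k-2}=(1-q^2)(1+y)$. We have $\psi\leq y/2$. This follows from $\psi\leq q^k$ if $k\geq4$, and also if $k=3$ and $q\leq0$. If $k=3$ and $q>0$, then $\psi=q^3/(1+3q+3q^2)\leq q^2/3$. Thus (2) holds with $\kappa=\frac12\log(1+y)-\frac y{2+y}$, which is positive for $y>0$.
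\end{proof}

The point of the next lemma is that the measure $\gamma_s$ does not depend on the direction $z$.

\begin{lemma}\label{near}
Let $s_0>0$ be sufficiently small and $n\geq n_0(k,s_0)$. Let $u\perp z$ be unit vectors and $0<s\leq s_0$. Condition on $g_u=g=t_0(u+y_0)$, where $\sqrt n\leq t_0\leq\sqrt{2kn}$, $y_0\perp u$ and $|y_0|\leq s_0$. Then on $\cG$ we can write $\nabla P(u+sz)/\sqrt k=t(u+y)$ with $t>0$ and $y\perp u$, and for Borel sets $\Omega\subset u^\perp$
$$
W(\cG,\ y\in\Omega\mid g_u=g)\leq2^{n/2}e^{Cs_0n}\gamma_s(\Omega).
$$
Here $\gamma_s$ is the Gaussian measure $N\big(y_0,2(k-1)s^2t_0^{-2}I\big)$ on $u^\perp$.
\end{lemma}

\begin{proof}
Write $\nabla P(u+sz)/\sqrt k=tu+h$ with $h\perp u$, and $h_0=t_0y_0$. On $\cG$, both $|t-t_0|$ and $|h-h_0|$ are at most $Cs\sqrt n$. So $t>0$, and $y=h/t$ satisfies
\begin{equation}\label{range}
|t-t_0|\leq Cst_0,\qquad|y-y_0|\leq Cs,\qquad|y|\leq Cs_0 .
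\end{equation}

For $x\perp u$ expand $P(u+x)=\sum_jP_j(x)$ into homogeneous parts. These are independent, with covariances $\binom kj\ip x{x'}^j$, and the conditioning fixes exactly $P_0$ and $P_1$. Hence $h$ has conditional mean $h_0$ and conditional covariance
$$
\frac1k\sum_{j\geq2}\binom kj\,j\,s^{2j-2}\big(I+(j-1)zz^T\big).
$$
This lies between $(k-1)s^2I$ and $2(k-1)s^2(1+Cs^2)I$. So the density $f$ of $h$ satisfies
$$
f(h)\leq\big(2\pi(k-1)s^2\big)^{-(n-1)/2}\exp\Big(-\frac{|h-h_0|^2}{4(k-1)s^2(1+Cs^2)}\Big).
$$

The conditional variance of $t$ is at most $Cs^2$. Regressing $t$ on $h$, we see that $(t,h)$ has density $f(h)\chi(t-\ip ah)$, where $\chi$ is a probability density on $\zR$ and $|a|\leq C$. Substitute $h=ty$. By \eqref{range} we have $|\ip ay|\leq\frac12$, so $\int\chi(t(1-\ip ay))\,dt\leq2$. On the event \eqref{range} the density of $y$ is therefore at most $2\sup_tt^{n-1}f(ty)$, with $t$ as in \eqref{range}.

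Finally $t^{n-1}\leq t_0^{n-1}e^{Cs_0n}$, and $ty-h_0=t_0(y-y_0)+(t-t_0)y$ gives
$$
\big|\,|ty-h_0|^2-t_0^2|y-y_0|^2\big|\leq Cs_0s^2n,\qquad t_0^2|y-y_0|^2\leq Cs^2n .
$$
Inserting these in the bound for $f$ completes the proof.
\end{proof}

\begin{theorem}\label{round}
Let $k\geq3$. Let $K_n\subset\zR^n$ be polytopes with at most $\exp(e^{n/10})$ vertices such that $B\subset K_n\subset(1+\eta_n)B$, where $n\eta_n^k\to0$. Then for every $\ve>0$, with high probability,
$$
(1-\ve)e^{-kn\eta_n}\leq\frac{N_0}{k^{(n-1)/2}}\leq1+\ve .
$$
In particular, if $n\eta_n\to0$, then $N_0/k^{(n-1)/2}\to1$ in probability.
\end{theorem}

\begin{proof}
Write $\eta=\eta_n$ and let $m$ be the number of vertices. Almost every $g\in\zR^n$ lies in exactly one cone $\cN_v$, and we put $u(g)=v/|v|$. If $\theta=g/|g|$, then $\ip\theta v\geq1$. Consequently
\begin{equation}\label{angle}
|\theta-u(g)|^2\leq2\eta,\qquad1-\ip\theta{u(g)}^2\leq2\eta .
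\end{equation}
Let $S=\{g:\,||g|^2-kn|\leq n^{2/3}\}$, so that $\int_S\varphi\to1$. For a vertex $v$ with direction $u$ define
$$
Z_v=\mathbf 1\{g_u\in\cN_v\cap S\}\,\frac{\varphi(g_u)}{f_u(g_u)},\qquad Z=\mathbf 1_\cG\sum_vZ_v .
$$
By \eqref{dens} and \eqref{angle}, every non-zero $Z_v$ satisfies
\begin{equation}\label{weight}
1\leq k^{(n-1)/2}Z_v\leq e^{kn\eta}.
\end{equation}
As in \eqref{vertices}, the expected number of vertex maxima with $g_u\notin S$ is $o(k^{(n-1)/2})$. So it is enough to prove that $Z\to1$ in probability. We have
$$
\zE Z=\int_SW(\cG\mid g_{u(g)}=g)\,\varphi(g)\,dg\to1,
$$
and we will show that $\zE Z^2\leq1+o(1)$.

Fix a small $s_0>0$. Call two vertices with directions $u,u'$ \emph{close} if $\pm u'$ is a positive multiple of $u+sz$, for some unit vector $z\perp u$ and some $0\leq s\leq s_0$.

\smallskip\noindent
$\bullet$ \emph{Close pairs.} By \eqref{weight} these contribute to $\zE Z^2$ at most
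\begin{equation}\label{closesum}
k^{-(n-1)/2}e^{kn\eta}\int_SQ(g)\varphi(g)\,dg .
\end{equation}
Here $u=u(g)$, and $Q(g)$ is the sum, over the vertices $v'$ close to the one in direction $u$, of $W(\cG,\ g_{u'}\in\cN_{v'}\mid g_u=g)$. The condition on $v'$ says that $\nabla P(u+sz)$ belongs to $\cN_{v'}$, or to $(-1)^{k-1}\cN_{v'}$ when the sign above is negative. Almost every point of $u+u^\perp$ lies in at most two of these cones.

Divide the range $m^{-4}\leq s\leq s_0$ into $O(\log m)$ intervals whose endpoints have ratio at most $1+s_0$. On an interval with right endpoint $s_1$ we have $\gamma_s\leq e^{s_0n}\gamma_{s_1}$. Lemma \ref{near} applies for large $n$, by \eqref{angle}. It shows that all the vertices of one interval together contribute at most $2\cdot2^{n/2}e^{Cs_0n}$ to $Q(g)$.

If $s<m^{-4}$, then on $\cG$ the vector $\nabla P(u+sz)/\sqrt k$ is within $Cm^{-4}\sqrt n$ of $g$. So at most two such vertices satisfy their condition, unless $g$ is within that distance of a hyperplane $(v_1-v_2)^\perp$ determined by two vertices. The exceptional set has $\varphi$-measure at most $Cm^{-2}\sqrt n$, and on it we bound the count by $m$. Since $m>n$, these vertices add $O(1)$ to the integral.

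Altogether \eqref{closesum} is at most $(2/k)^{n/2}e^{n/10+Cs_0n+o(n)}$. Because $\frac12\log\frac32>\frac1{10}$, we can fix $s_0$ so that this tends to zero.

\smallskip
The remaining pairs contribute at most the integral of $R(g,g')\varphi(g)\varphi(g')$ over the $g,g'\in S$ for which $|q|<(1+s_0^2)^{-1/2}$. Here $R$ and $q$ refer to $u=u(g)$ and $u'=u(g')$. Under $\varphi\otimes\varphi$ the directions $\theta,\theta'$ are independent and uniform. Put
$$
\zeta=|\ip\theta{\theta'}|+|\ip u{\theta'}|+|\ip\theta{u'}| .
$$
Each of the three inner products is distributed as a coordinate of a uniform unit vector, so $\Pr(\zeta>r)\leq6e^{-nr^2/18}$. Expanding $\ip{u-\theta}{u'-\theta'}$ and using \eqref{angle}, we get $|q|\leq\zeta+2\eta$. Let $c_0$ be a small constant.

\smallskip\noindent
$\bullet$ \emph{Pairs with $\zeta\leq c_0$.} The vector $b$ of Lemma \ref{far} is a combination of $\theta$ and $u$ with coefficients $O(\sqrt n)$, and likewise for $b'$. Part (1) of that lemma thus gives
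$$
R\leq\Delta(q)^{-1/2}\exp\big(Cn\eta^k+Cn\zeta^k\big).
$$
The right side tends to $1$ in probability. Since $n\zeta^k\leq c_0n\zeta^2$, it is also bounded in $L^2$ on $\{\zeta\leq c_0\}$ if $c_0$ is small enough. These pairs contribute at most $1+o(1)$.

\smallskip\noindent
$\bullet$ \emph{Pairs with $\zeta>c_0$.} By \eqref{angle}, $q=\ip\theta{\theta'}+o(1)$, and $|q|\geq c_0/4$ for large $n$. Also $g=\sqrt{kn}\,u+o(\sqrt n)$, and similarly for $g'$. As $\|\Sigma^{-1}\|$ is bounded, part (2) of Lemma \ref{far} yields
$$
R\leq\big(1-\ip\theta{\theta'}^2\big)^{-n/2}e^{-n\kappa(q)+o(n)} .
$$
The density of $\ip\theta{\theta'}$ at $r$ is at most $\sqrt n\,(1-r^2)^{(n-3)/2}$, and $\kappa$ is bounded away from zero on the present range. So this contribution is exponentially small, and the theorem is proved.
\end{proof}

\section{Attaining maxima on large faces}

We return to $k\geq2$ and show that Theorem \ref{upper} is sharp for all $d$ below the threshold. The idea is to replace the vertices of a round polytope by small random parallelepipeds.

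Let $\sigma$ be the uniform probability on the unit sphere of $\zR^n$, and let $c_n$ be the measure of a cap of angular radius $1/n$. Multiplying this radius by $1\pm1/n$ changes the measure by a bounded factor. Let $\cS(P)$ be the set of unit vectors $u$ such that $|\nabla P(u)|\geq1$ and the angle between $\nabla P(u)$ and $u$ is at most $1/n$.

\begin{lemma}\label{volume}
With high probability $\sigma(\cS(P))\geq k^{n/2}e^{-o(n)}c_n$.
\end{lemma}

\begin{proof}
Let $k\geq3$. We begin with the usual random covering of the sphere. Take $m=\lceil n^2/c_n\rceil=e^{O(n\log n)}$ independent uniform points. They miss a given cap of radius $(1-1/n)/n$ with probability at most $e^{-cn^2}$. A union bound over an $n^{-2}$-net shows that there are $m$ points whose caps of radius $1/n$ cover the sphere.

The convex hull of these points lies between $\cos(1/n)B$ and $B$, so after a dilation Theorem \ref{round} applies to it. At a vertex maximum the gradient is within angle $1/n$ of the vertex. By \eqref{dens}, the expected number of vertex maxima with gradient shorter than $1$ is $o(k^{(n-1)/2})$. So with high probability at least $\frac12k^{(n-1)/2}$ of the points belong to $\cS(P)$. By rotation-invariance and Fubini's theorem, with high probability $P$ has this property for at least half of all rotations of the point set. Averaging over rotations, $m\,\sigma(\cS(P))\geq\frac14k^{(n-1)/2}$.

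If $k=2$, then $\nabla P(x)=\sqrt2\,G_nx$. Let $\lambda_j$ be the eigenvalues of $G_n$. With high probability the numbers $\lambda_j/\sqrt n$ lie in $[-3,3]$, and their empirical measure approaches the semicircle law $\mu$ on $[-2,2]$ (see \cite{AGZ}). Choose an eigenvalue $\lambda=(1+o(1))\sqrt{2n}$, with unit eigenvector $e$, and fix $\delta>0$. In the coordinates given by the other eigenvectors, consider the ellipsoid of those $z\perp e$ with
$$
\sum_j\big((\lambda_j-\lambda)^2+\delta^2n\big)z_j^2\leq\lambda^2\sin^2(1/n).
$$
For $x=e+z$ we have $|G_nx-\lambda x|\leq|\lambda x|\sin(1/n)$, so $x/|x|\in\cS(P)$. As $|z|=O(1/n)$, radial projection changes volumes by a factor $1+o(1)$. Hence
$$
\frac1n\log\frac{\sigma(\cS(P))}{c_n}\geq\log\sqrt2-\frac12\int\log\big((r-\sqrt2)^2+\delta^2\big)\,d\mu(r)-o(1).
$$
Recall that $\int\log|r-a|\,d\mu(r)=a^2/4-1/2$ for $|a|\leq2$. This vanishes at $a=\sqrt2$, and it remains to let $\delta\to0$.
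\end{proof}

Set $D=\lfloor\sqrt{2n\log_3k}\rfloor$ and $\ell=\lfloor n^{9/10}\rfloor$. Call a symmetric matrix with eigenvalues $\lambda_1\geq\dots\geq\lambda_{2\ell}$ \emph{balanced} if
$$
\max_j|\lambda_j+\lambda_{2\ell+1-j}|\leq\log n,\qquad\max_j|\lambda_j|\leq3\sqrt\ell,\qquad\sum_{j\leq\ell}\lambda_j^2\geq\ell^2 .
$$
The matrix $G_{2\ell}$ is balanced with high probability. The first condition follows from Gaussian concentration, since $\lambda_j+\lambda_{2\ell+1-j}$ is a Lipschitz function of the entries and has mean zero by symmetry. The other two follow from the usual norm bound and the semicircle law.

\begin{lemma}\label{corner}
Let $A$ be balanced, let $1\leq d\leq D$, and let $X$ be a $2\ell\times d$ matrix of independent standard normal variables. With probability at least $3^{-d^2/4}e^{-o(n)}$, uniformly in $A$ and $d$, we have $\|X\|\leq C\sqrt n$ and $X^TAX\preceq-nI$.
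\end{lemma}

\begin{proof}
We may take $A$ diagonal. Let $X_1$ consist of rows $1,\dots,\ell$ of $X$ and $X_2$ of rows $2\ell,\dots,\ell+1$. Put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_\ell)$. The matrices $U=(X_1+X_2)/\sqrt2$ and $V=(X_1-X_2)/\sqrt2$ are independent and standard Gaussian, and
$$
X^TAX\preceq\|\Lambda\|_F\,(Y+Y^T)+\|X\|^2\log n\cdot I,\qquad Y=\frac{U^T\Lambda V}{\|\Lambda\|_F}.
$$
Given $U$, the columns of $Y$ are independent and $N(0,M)$, with $M=U^T\Lambda^2U/\|\Lambda\|_F^2$. Since $\lambda_j^2/\|\Lambda\|_F^2\leq9/\ell$, Bernstein's inequality and a net of $9^d$ points show that $\|M-I\|\leq n^{-1/10}$ with high probability. Fix such a $U$.

Let $\mathcal Y$ be the set of $d\times d$ matrices $Y_0$ with $Y_0+Y_0^T\preceq0$ and $\|Y_0\|_F\leq C_1\sqrt n$. Since $d^2\leq Cn$ and $p_d\geq e^{-Cn}$, its standard Gaussian measure is at least $p_d/2$ when $C_1$ is large. We also have $\|n^{1/5}I\|_F=o(\sqrt n)$ and $(\det M)^d=e^{o(n)}$. So for $Y_0\in\mathcal Y$, the density of $Y$ at $Y_0-n^{1/5}I$ is at least $e^{-o(n)}$ times the standard density at $Y_0$. Therefore $Y+Y^T\preceq-2n^{1/5}I$ with probability at least $p_de^{-o(n)}$.

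For $C_2$ large, the event $\|X\|>C_2\sqrt n$ has negligible probability in comparison. Outside it we obtain $X^TAX\preceq(-2\ell n^{1/5}+C_2^2n\log n)I\preceq-nI$ for large $n$. Now use \eqref{pd}.
\end{proof}

\begin{theorem}\label{sharp}
Let $k\geq2$ and $0<\ve<1$. There are centrally symmetric $n$-dimensional polytopes $K_n\subset\zR^n$ such that with high probability
$$
N_d=k^{n/2}\,3^{-d^2/4}\,e^{o(n)}
$$
simultaneously for all $0\leq d\leq(1-\ve)\sqrt{2n\log_3k}$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{upper} and Markov's inequality. We prove the lower bound for a random polytope independent of $P$. Fubini's theorem then provides a deterministic one.

Write $\zR^n=\zR^{n'}\times\zR^{2\ell+1}$, and let $m=\lfloor1/(n^2c_{n'})\rfloor$ and $\tau=n^{-10}$. For each $i\leq m$ choose independently a uniform unit vector $u_i\in\zR^{n'}$, a uniform integer $d_i\in\{0,\dots,D\}$, and then a standard Gaussian $(2\ell+1)\times d_i$ matrix $X_i$. Replace $X_i$ by zero if $\|X_i\|>n^{2/3}$. The set
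$$
F_i=\{(u_i,\tau X_iw):w\in[-1,1]^{d_i}\}
$$
is within $n^{-9}$ of $(u_i,0)$ for large $n$. Let $K$ be the convex hull of the sets $\pm F_i$ and of the ball of $\ell_1^n$ of radius $n^{-9}$.

Let $P_0$ be the restriction of $P$ to $\zR^{n'}$. For a unit vector $u\in\zR^{n'}$, let $a_u$ and $H_u$ be the gradient and Hessian of $P$ at $(u,0)$ in the last $2\ell+1$ variables. Since $P_0$, $a_u$ and $H_u$ involve different coefficients, they are independent. Hence the restriction of $H_u/\sqrt{k(k-1)}$ to $a_u^\perp$ is a GOE matrix independent of $P_0$. Let $\cS'$ be the set of $u\in\cS(P_0)$ for which this restriction is balanced. By Markov's inequality and Lemma \ref{volume}, with high probability
$$
\sigma(\cS')\geq\tfrac12\sigma(\cS(P_0))\geq k^{n/2}e^{-o(n)}c_{n'} .
$$
From now on fix a polynomial $P\in\cG$ with this property.

Call $i$ \emph{good} if
$$
u_i\in\cS',\qquad|X_i^Ta_{u_i}|\leq\tau/4,\qquad X_i^TH_{u_i}X_i\preceq-2I .
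$$
The last two conditions are void when $d_i=0$. Otherwise, split $X_i$ into its row in the direction of $a_{u_i}$ and an independent $2\ell\times d_i$ matrix. The conditions hold if the row has length at most $n^{-11}$ and the matrix satisfies the conclusion of Lemma \ref{corner}. The first of these events has probability $e^{-O(D\log n)}=e^{-o(n)}$. So the number of good indices with $d_i=d$ is binomial, with mean
$$
\mu_d\geq\frac m{D+1}\,\sigma(\cS')\,3^{-d^2/4}e^{-o(n)}\geq k^{n/2}\,3^{-d^2/4}e^{-o(n)} .
$$
This is exponentially large in the stated range of $d$.

Call a good index $i$ \emph{blocked} if some $\pm u_j$ with $j\neq i$ is within angle $(1+1/n')/n'$ of $\nabla P_0(u_i)$. Given that $i$ is good, this has probability at most $Cmc_{n'}\leq Cn^{-2}$. By the inequalities of Chebyshev and Markov, with probability $1-O(n^{-2})$ there are at least $\mu_d/4$ good unblocked indices with $d_i=d$. With high probability this holds for all $d$ in the range at once. It remains to see that each such index gives a maximum interior to a face of dimension $d_i$.

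Suppose $d_i\geq1$ and let $p(w)=P(u_i,\tau X_iw)$. Then $|\nabla p(0)|\leq\tau^2/4$. The bound on third derivatives given by $\cG$ shows that $\nabla^2p\preceq-\tau^2I$ on the cube. So $p(w)<p(0)$ for $|w|=1$, and $P$ has a non-degenerate maximum on $F_i$ at a relatively interior point $x^*$. If $d_i=0$, let $x^*=(u_i,0)$.

The functional $\ip{\nabla P(x^*)}\cdot$ is constant on $F_i$. For $x$ in any of the other sets $\pm F_j$,
$$
\ip{\nabla P(x^*)}{x^*-x}\geq\ip{\nabla P_0(u_i)}{u_i\mp u_j}-Cn^{-8}\geq cn^{-3}-Cn^{-8}>0,
$$
because $u_i\in\cS(P_0)$ and $i$ is not blocked. The left side is also positive for $x$ in the small $\ell_1^n$ ball. Thus $F_i$ is exactly the face of $K$ exposed by $\nabla P(x^*)$. Near $x^*$, then, $P$ decreases to first order on leaving $F_i$ and to second order along $F_i$. Hence $x^*$ is a maximum of $P$ on $K$.
\end{proof}

\end{document}
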